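\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{\textbf{Probabilistic Integration: Exact Frequentist Coverage\\ under a Misspecified Prior}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian cubature reports a credible interval for an integral. We determine how often this interval is right when the states are independent and the integrand is a fixed function, which need not resemble a draw from the prior. The kernel is a periodic tensor product of smoothness $\alpha$ in a fixed dimension $d\ge2$. We prove a central limit theorem for the integration error, valid for a large class of integrands that includes discontinuous ones. If the amplitude of the prior is marginalised, the standardised error for an integrand of smoothness $\beta$ has limiting variance $2[\alpha-\beta]_+$. If the amplitude is chosen by leave-one-out cross-validation, the limiting variance is exactly one, so that the credible interval is an asymptotically exact confidence interval. The results hold with a vanishing nugget for every $d\ge2$, and without a nugget when $d$ is large.
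\end{abstract}

\section{Introduction}

This paper asks whether the probabilities reported by a probabilistic integrator can be believed by a user who does not believe its prior.

\subsection{Background}

Bayesian cubature (BC) models an integrand as a Gaussian process, conditions on $n$ evaluations, and returns the resulting distribution for the integral (Larkin, 1972; O'Hagan, 1991). With independent random states it is called Bayesian Monte Carlo (BMC; Rasmussen and Ghahramani, 2003). Briol et al.\ (2019) proved that this distribution contracts to the true integral when the integrand lies in the reproducing kernel Hilbert space (RKHS) of the prior.

Contraction does not say whether a 95\% interval is right 95\% of the time. Briol et al.\ studied that question by simulation, using independent uniform states, a tensor product of Mat\'ern kernels and a marginalised amplitude. Coverage varied with the integrand. Among their open problems were the effect of parameter estimation on coverage, and the behaviour of BC outside the RKHS. The difficulty of validating the prior remains a standard objection to the method (Owen, 2026, Sec.~10.3).

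\subsection{Contributions}

We compute the limiting coverage of BMC with a periodic tensor-product kernel, for fixed integrands inside or outside the RKHS.

The first contribution is a central limit theorem, with explicit variance, for the error of BMC. All $n$ states are used to fit the integrand. There is no sample splitting, replication or bias correction.

The second is that one data-driven scalar corrects for misspecification of the prior. When the amplitude is chosen by leave-one-out cross-validation, credible intervals of every level have their nominal coverage in the limit. The smoothness of the integrand need not be known.

The third is a formula for the coverage of the Student-$t$ posterior of Briol et al. For an integrand of smoothness $\beta<\alpha$, the interval of $z$ posterior standard deviations has limiting coverage
\[
2\Phi\Big(\frac{z}{\sqrt{2(\alpha-\beta)}}\Big)-1 .
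\]
This is the nominal value precisely when $\beta=\alpha-\frac12$, the smoothness of a draw from the prior.

\subsection{Outline}

Sec.~\ref{sec:back} defines the method and reviews earlier work. Sec.~\ref{sec:theory} states the theorems, Sec.~\ref{sec:ex} applies them to three elementary integrands, and Sec.~\ref{sec:concl} discusses their limitations. The proofs are in Supplement~\ref{sec:proofs}.

\section{Background}\label{sec:back}

\paragraph{Set-Up:} Let $\pi$ be the uniform distribution on $[0,1)^d$, regarded as a torus, with $d\ge2$ fixed. The states $x_1,\dots,x_n$ are independent draws from $\pi$. The integrand is a fixed real $f\in L^2(\pi)$ and $\Pi[f]=\int f\,\mathrm d\pi$. The symbols $\PP$ and $\E$ always refer to the randomness of the states.

\paragraph{Notation:} For $h\in\mathbb Z^d$ let $\phi_h$ be the Fourier character of frequency $h$ and $\hat f(h)=\int f\bar\phi_h$. Integrals and norms $\|\cdot\|_q$ refer to $\pi$ unless stated otherwise. We write $[u]_+=\max(u,0)$, $\Phi$ for the standard normal distribution function, and $\Rightarrow$ for convergence in distribution.

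\subsection{Bayesian Monte Carlo}

Fix $\alpha>1/2$ and a kernel
\begin{equation}\label{kernel}
k(x,y)=\sum_h\lambda_h\phi_h(x-y),\qquad \lambda_h=\prod_{j=1}^d\lambda^{(j)}_{h_j},\qquad \lim_{l\to\infty}l^{2\alpha}\lambda_l^{(j)}\in(0,\infty),
\end{equation}
where $\lambda^{(j)}_l=\lambda^{(j)}_{-l}>0$. Examples are the Korobov kernels and products of periodised Mat\'ern kernels of order $\alpha-\frac12$, with arbitrary length-scales. The RKHS $\HH$ is the periodic Sobolev space of dominating mixed smoothness $\alpha$.

The prior has mean zero and covariance $\sigma^2k$, and we allow a nugget $\sigma^2\eta\ge0$. Put $\bm K=[k(x_i,x_j)]+\eta\bm I$, $\bm k(x)=[k(x,x_i)]$ and $\bm f=[f(x_i)]$. The posterior for the integrand has mean $m_f$ and covariance $\sigma^2c$, where
\[
m_f(x)=\bm k(x)^\top\bm K^{-1}\bm f,\qquad c(x,y)=k(x,y)-\bm k(x)^\top\bm K^{-1}\bm k(y).
\]
The posterior for the integral is $\mathcal N(\hat\Pi[f],\sigma^2V_n)$, with $\hat\Pi[f]=\int m_f$ and $V_n=\iint c$.

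\subsection{Choice of Amplitude}

The maximum likelihood and leave-one-out estimates of $\sigma^2$ are
\[
\hat\sigma^2_{\rm ML}=\frac1n\bm f^\top\bm K^{-1}\bm f,\qquad
\hat\sigma^2_{\rm CV}=\frac1n\sum_{i=1}^n\frac{[\bm K^{-1}\bm f]_i^2}{[\bm K^{-1}]_{ii}} .
\]
The $i$th term of $\hat\sigma^2_{\rm CV}$ is the squared leave-one-out residual at $x_i$ divided by its predictive variance. If instead $\sigma^2$ is marginalised under the prior $1/\sigma^2$, the posterior for the integral is Student-$t$ with $n$ degrees of freedom, location $\hat\Pi[f]$ and squared scale $\hat\sigma^2_{\rm ML}V_n$ (Briol et al., 2019, Prop.~2). Let $z$ and $z_n$ be the $1-\gamma/2$ quantiles of the normal and $t_n$ distributions. The two credible intervals of level $1-\gamma$ are
\[
I_{\rm CV}=\hat\Pi[f]\pm z\,\hat\sigma_{\rm CV}V_n^{1/2},\qquad I_t=\hat\Pi[f]\pm z_n\hat\sigma_{\rm ML}V_n^{1/2}.
\]

\subsection{Earlier Work}

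Most theory for BC bounds the worst-case error; see Mahsereci and Karvonen (2026) and Bandoni et al.\ (2026). For random states and mixed smoothness, such bounds are due to Krieg and Ullrich (2021) and K\"ammerer et al.\ (2021).

The closest work on calibration is Karvonen et al.\ (2020). For deterministic states and Sobolev kernels, they showed that the error standardised with $\hat\sigma_{\rm ML}$ grows at most like $n^{1/2}$, up to logarithms. Bachoc (2013) found that cross-validation is more robust to misspecification than maximum likelihood, and Naslidnyk et al.\ (2023) proved a result of this kind for interpolation under a Brownian motion prior. None of these gives a limit law for the integration error.

For integration with control variates, Portier and Segers (2019) proved a central limit theorem when the number of fitted functions is small compared with $n$. Oates et al.\ (2017) and Leluc et al.\ (2023) obtained fast rates by sample splitting and by a leave-one-out correction. In BMC the effective number of fitted functions is asymptotic to $n$, and no correction is made.

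The constant in our variance is familiar from the prediction risk of ridge regression (Bordelon et al., 2020; Mallinar et al., 2022). Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) proved that risk formula under concentration assumptions on the features, and the latter also treat generalised cross-validation. We do not use these results. The integration error is smaller than the prediction error by a factor $n^{-1/2}$, so its distribution requires a finer analysis.

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

Write $\eta=\epsilon_n\,n^{1-2\alpha}(\log n)^{2\alpha(d-1)}$ with $0\le\epsilon_n\to0$. We assume one of the following.
\begin{itemize}
\item[(N1)] $d\ge2$ and $\epsilon_n=(\log n)^{-o(1)}$, for example $\epsilon_n=1/\log\log n$.
\item[(N2)] $d\ge C_0\alpha$, where $C_0$ is a large absolute constant. Here $\eta=0$ is allowed.
\end{itemize}
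In both cases the nugget is a vanishing fraction of the posterior variance at a typical point, and it has no effect on the limits.

The smoothness of the integrand is measured by its spectral tail
\[
\mathcal E(t)=\sum_{h:\,\lambda_h\le t}|\hat f(h)|^2 .
\]
Call $f$ \emph{self-similar} if $\mathcal E>0$ and, for some $C$ and some $0<\beta_1\le\beta_2<2\alpha-\frac12$,
\begin{equation}\label{ss}
C^{-1}s^{\beta_2/\alpha}\le\mathcal E(st)/\mathcal E(t)\le Cs^{\beta_1/\alpha}\qquad(0<s,t\le1).
\end{equation}
Conditions of this type are customary for adaptive confidence sets (Gin\'e and Nickl, 2010; Szab\'o et al., 2015). No continuity, boundedness or higher moment of $f$ is assumed.

Say that $f$ has \emph{smoothness $\beta$} if $\mathcal E$ is regularly varying at zero with index $\beta/\alpha$. Such an $f$ has mixed Sobolev smoothness of every order below $\beta$ and of no order above it. By Potter's bounds (Bingham et al., 1987) it is self-similar when $0<\beta<2\alpha-\frac12$.

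\subsection{Sampling Distribution of the Error}

Let $N(t)=\sum_h\lambda_h/(\lambda_h+t)$ and define $\tau=\tau_n$ by $N(\tau)+\eta/\tau=n$. Then $\tau\asymp n^{-2\alpha}(\log n)^{2\alpha(d-1)}$. Set
\[
A_n(f)=\sum_h\frac{\tau}{\lambda_h+\tau}|\hat f(h)|^2,\qquad B_n(f)=\sum_h\Big(\frac{\tau}{\lambda_h+\tau}\Big)^2|\hat f(h)|^2 .
\]

\begin{theorem}[Central limit theorem for BMC]\label{thm:clt}
Assume Eqn.~\ref{kernel} and either (N1) or (N2). If $f$ is self-similar, then
\[
\frac{\hat\Pi[f]-\Pi[f]}{\sqrt{2\alpha B_n(f)/n}}\Rightarrow\mathcal N(0,1).
\]
Moreover, in probability,
\[
\frac{\hat\sigma^2_{\rm CV}V_n}{2\alpha B_n(f)/n}\to1,\qquad \frac{\hat\sigma^2_{\rm ML}V_n}{A_n(f)/n}\to1 .
\]
\end{theorem}

\noindent Here $B_n(f)\asymp\mathcal E(\tau)$. If $\mathcal E(t)\asymp t^{\beta/\alpha}$, the error is therefore of exact order $n^{-\beta-1/2}(\log n)^{\beta(d-1)}$.

\subsection{Coverage}

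\begin{theorem}[Cross-validation is exact]\label{thm:cv}
Under the assumptions of Thm.~\ref{thm:clt}, for every $\gamma\in(0,1)$,
\[
\PP\{\Pi[f]\in I_{\rm CV}\}\to1-\gamma .
\]
\end{theorem}

\begin{theorem}[Coverage of the Student-$t$ posterior]\label{thm:t}
Under the assumptions of Thm.~\ref{thm:clt}, with $\theta_n=2\alpha B_n(f)/A_n(f)\le2\alpha$,
\[
\PP\{\Pi[f]\in I_t\}=2\Phi(z/\sqrt{\theta_n})-1+o(1).
\]
If $f$ has smoothness $\beta\in(0,2\alpha-\frac12)$, then $\theta_n\to2[\alpha-\beta]_+$.
\end{theorem}

\noindent Thus $I_t$ is over-confident for $\beta<\alpha-\frac12$ and conservative for $\beta>\alpha-\frac12$, with coverage tending to one for $\beta\ge\alpha$. Widening it by the factor $\sqrt{2\alpha}$ makes it asymptotically valid for all self-similar integrands. Letting $\beta\downarrow0$ shows that no smaller factor does so.

\subsection{Summary of the Argument}

At resolution $\tau$ the prior has about $n$ effective degrees of freedom. For a tensor-product kernel this count contains a factor $(\log n)^{d-1}$, whereas the Sobolev inequality in $L^4$ contains no logarithm. As a result, most of the posterior correlation at a point is spread weakly over many states, and the posterior variance is nearly constant in space. A leave-one-out identity then becomes an approximate Stein equation for the error. The main work is to show that the terms which spoil this equation are negligible at the scale $n^{-1/2}$.

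\section{Illustration}\label{sec:ex}

The function $x_1$ has Fourier coefficients proportional to $1/l$ at $h=(l,0,\dots,0)$, so its smoothness is $1/2$. The function $|x_1-\frac12|$ has coefficients proportional to $1/l^2$ at odd $l$, so its smoothness is $3/2$. The indicator of $x_1<x_2$ equals $\{x_1-x_2\}-x_1+x_2$, where braces denote the fractional part. Its tail is dominated by the frequencies $(l,-l,0,\dots,0)$, at which $\lambda_h\sim c|l|^{-4\alpha}$, so its smoothness is $1/4$. Table~\ref{tab} gives the resulting coverage. Order $7/2$ is the Mat\'ern order used in the coverage experiment of Briol et al.

\begin{table}[h]
\centering
\begin{tabular}{|lc|ccc|c|}\hline
 & & \multicolumn{3}{c|}{$I_t$, periodic Mat\'ern order} & $I_{\rm CV}$\\
Integrand & $\beta$ & $3/2$ & $5/2$ & $7/2$ & all three\\ \hline
$1\{x_1<x_2\}$ & $1/4$ & 0.71 & 0.60 & 0.53 & 0.95\\
$x_1$ & $1/2$ & 0.74 & 0.62 & 0.54 & 0.95\\
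$|x_1-\frac12|$ & $3/2$ & 0.95 & 0.74 & 0.62 & 0.95\\ \hline
\end{tabular}
\caption{Limiting coverage of nominal 95\% intervals, computed from Thms.~\ref{thm:cv} and \ref{thm:t}. The limits depend on neither the dimension nor the length-scales.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:concl}

In this setting the prior need not be correct for the reported probabilities to be correct in the limit. Cross-validating the amplitude is enough, while marginalising it leaves a bounded and explicit miscalibration. The results have the following limitations.

\paragraph{Sample Size:} The proofs give only logarithmic rates of convergence. They do not address the small samples that led Briol et al.\ to set cross-validation aside.

\paragraph{The Nugget:} Exact interpolation is covered only under (N2), and our $C_0$ is very large. We expect the same limits with $\eta=0$ for all $d\ge2$, but have not proved this.

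\paragraph{Prior Specification:} The integrand may be non-periodic, but the kernel is periodic and its length-scales are fixed. Estimated length-scales, non-periodic kernels and Markov chain states are not covered.

\appendix
\section*{Supplement}
\section{Proof of Theoretical Results}\label{sec:proofs}

\subsection{Conventions}

Throughout, $n$ is large, $\ell=\log n$ and $\langle h\rangle=\prod_j\max(1,|h_j|)$, so that $\lambda_h\asymp\langle h\rangle^{-2\alpha}$. Constants $C,c>0$ never depend on $n$, on the states or on a frequency $h$.

\begin{fact}[Karol' et al., 2008]
As $t\to0$, $\#\{h:\lambda_h>t\}\sim c\,t^{-1/(2\alpha)}(\log(1/t))^{d-1}$.
\end{fact}

Let $N_2(t)=\sum_h\lambda_h^2/(\lambda_h+t)^2$. Then $N(t)$ and $N_2(t)$ are the integrals over $s>0$ of $\#\{\lambda_h>st\}$ against $(1+s)^{-2}$ and $2s(1+s)^{-3}$. So both are asymptotic to multiples of the counting function, and evaluating the beta integrals gives
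\begin{equation}\label{N2}
-\frac{tN'(t)}{N(t)}=1-\frac{N_2(t)}{N(t)}\to\frac1{2\alpha}.
\end{equation}
It follows that $\tau$ has the stated order, $\eta/(n\tau)\asymp\epsilon_n$, $N(\tau)\sim n$, and
\[
\delta:=\tau^{-1/(2\alpha)}/n\asymp\ell^{1-d},\qquad \vartheta:=(1-N_2(\tau)/n)^{-1}\to2\alpha .
\]
Put $|v|_s^2=\|v\|_2^2+s\|v\|_\HH^2$. Applying the embedding $H^{1/4}\subset L^4$ in each variable, with Minkowski's inequality, gives $\|v\|_4^2\le C\sum\langle h\rangle^{1/2}|\hat v(h)|^2$. Also $\langle h\rangle^{1/2}\le Cs^{-1/(4\alpha)}(1+s/\lambda_h)$. From this and Cauchy--Schwarz,
\begin{equation}\label{sob}
\|v\|_4^4\le Cs^{-1/(2\alpha)}|v|_s^4,\qquad \|v\|_\infty^2\le N(s)|v|_s^2 .
\end{equation}

Let $L=\max\{(\log\ell)^{2\alpha+2},n\tau/\eta\}=\ell^{o(1)}$ under (N1), and $L=\ell^{12\alpha}$ under (N2). We write $F\lesssim F'$ if $F\le CL^qF'$ with an absolute exponent $q$. A quantity is \emph{small} if its modulus is $\lesssim\delta^{q'}$ with an absolute $q'>0$. Only finitely many exponents occur. Hence small quantities tend to zero under (N1), and we choose $C_0$ so that they also do under (N2).

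\subsection{Good Sets of States}

A set $X$ of at most $2n$ states is \emph{good} if
\begin{align}
|v|_\tau^2&\le L\Big(\frac1n\sum_{x\in X}|v(x)|^2+\tau\|v\|_\HH^2\Big)\quad\text{for all }v\in\HH,\label{G1}\\
\bm K&\succeq(n\tau/L)\bm I.\label{G2}
\end{align}
The values of $n,\tau,\eta$ are kept fixed when the number of states varies.

\begin{lemma}\label{lem:good}
For $n/2\le t\le2n$, a set of $t$ independent states is good with probability at least $1-n^{-100}$.
\end{lemma}

``With overwhelming probability'' (w.o.p.) means that the failure probability decays faster than every power of $n$. We use three standard tools.
\begin{itemize}
\item[(B1)] Take independent centred matrices of size polynomial in $n$. If each has norm at most $u$, and both matrix variances of their sum are at most $u^2$, then the sum has norm at most $\ell^2u$ w.o.p. (Tropp, 2012).
\item[(B2)] Take at most $2n$ i.i.d.\ vectors $\zeta_i$ in a separable Hilbert space, with $\|\zeta_i\|^2\le u$ and $n\|\E\,\zeta_i\otimes\zeta_i\|\le u$. Then $\|\sum\zeta_i\otimes\zeta_i\|\le\ell^2u$ w.o.p. (Oliveira, 2010).
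\item[(B3)] The sum $\sum_{i\ne j}M_{ij}$ is four times the average of $\sum_{i\in I,j\in J}M_{ij}$ over all partitions $(I,J)$ of the indices. Suppose that the latter sums always have norm at most $n^C$, and have norm at most $u$ w.o.p., uniformly in $I$. Then Markov's inequality gives $\|\sum_{i\neq j}M_{ij}\|\le4u+1/n$ w.o.p.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:good}, Eqn.~\ref{G1}]
We use a randomised Kaczmarz iteration (Strohmer and Vershynin, 2009) and its deterministic stability (Hassibi et al., 1996). Frequencies with $\langle h\rangle>n^C$ contribute at most $\tau^{1/2}\|v\|_\HH$ to $\|v\|_\infty$. So it suffices to work in the space of real trigonometric polynomials with $\langle h\rangle\le n^C$.

Choose $s$ with $N(s)+2=n/(130\log\ell)$, and write $N=N(s)$. Then $s\asymp\tau(\log\ell)^{2\alpha}$ and, since $d\ge2$, $s^{-1/(2\alpha)}\le Cn/(\ell\log\ell)$. Give the space the norm $|\cdot|=|\cdot|_s$. Let $\Psi_x$ represent evaluation at $x$, so that $|\Psi_x|^2\le N$. Put
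\[
\Sigma=\int\Psi_x\otimes\Psi_x\,\mathrm dx\preceq I,\qquad Z_i=\Psi_{x_i}\otimes\Psi_{x_i}-\Sigma,\qquad Y_i=I+Z_i .
\]
Then $\langle v,Y_iv\rangle=v(x_i)^2+s\|v\|_\HH^2$. We use two batches of $n_1=\lfloor n/4\rfloor$ states and put $\mathcal Q(v)=n^{-1}\sum_{i\le2n_1}\langle v,Y_iv\rangle$.

\emph{First batch.} Let $R_i=I-Y_i/(N+2)$, so that $0\prec R_i\preceq I$, and let $P=R_{n_1}\cdots R_1$. Fix $v\neq0$ and let $\xi_i=\langle w,Y_iw\rangle$, where $w$ is the unit vector along $R_{i-1}\cdots R_1v$. Since $R_i^2\preceq R_i$,
\[
|Pv|^2\le|v|^2\exp\Big(-\sum_i\xi_i/(N+2)\Big).
\]
Each $\xi_i\ge0$ has conditional mean one and, by Eqn.~\ref{sob}, conditional second moment at most $Cn/(\ell\log\ell)$. Chernoff's method with $e^{-x}\le1-x+x^2/2$ gives $\PP\{\sum\xi_i\le n_1/2\}\le e^{-c\ell\log\ell}$. Apply this to $v=\Psi_x$ on a grid of polynomial size, and use the polynomial Lipschitz constant of $x\mapsto\Psi_x$. We obtain, w.o.p.,
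\begin{equation}\label{lev}
\sup_x|P\Psi_x|\le n^{1/2}\ell^{-7}.
\end{equation}
Next, for any $v$ the vectors $w_i=v-R_i\cdots R_{n_1}v$ satisfy $w_i=R_iw_{i+1}+(I-R_i)v$. Convexity in an eigenbasis of $R_i$ gives $|w_i|^2\le|w_{i+1}|^2+\langle v,(I-R_i)v\rangle$. Therefore
\begin{equation}\label{stab}
|v-P^*v|^2\le130(\log\ell)\,\mathcal Q(v).
\end{equation}

\emph{Second batch.} Fix a first batch satisfying Eqn.~\ref{lev}. For a subset $J$ of the second batch let $\Delta_J=n_1^{-1}\sum_{i\in J}Z_i$, and write $\Delta$ when $J$ is the whole batch. We claim that $\|P\Delta\|\le\frac12$ w.o.p.

Fix a partition $(I,J)$. By (B1) and a grid argument, $\|\Delta_J\|\le\ell^2$ and $\sup_x|P\Delta_J\Psi_x|\le Cn^{1/2}\ell^{-5}$ w.o.p. Given such states in $J$, apply (B1) to $P\Delta_I(P\Delta_J)^*$. Its summands have norm $O(\ell^{-12})$ and both variances are $O(\ell^{-10})$, so its norm is $O(\ell^{-3})$ w.o.p. By (B3), the terms $i\ne j$ in $P\Delta^2P^*$ contribute $O(\ell^{-3})$. For the terms $i=j$ use $Z_i^2\preceq2N\Psi_{x_i}\otimes\Psi_{x_i}+2I$. This gives
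\[
\|P\Delta\|^2\le O(\ell^{-3})+(2N/n_1)(1+\|P\Delta\|),
\]
and the claim follows because $N/n_1\to0$.

The operator $Y=I+\Delta\succeq0$ satisfies $\langle v,Yv\rangle\le5\mathcal Q(v)$ and $\|PYP^*\|\le\frac32$. By Cauchy--Schwarz,
\[
\tfrac12|v|^2-|v|\,|v-P^*v|\le\langle P^*v,Yv\rangle\le3|v|\,\mathcal Q(v)^{1/2}.
\]
With Eqn.~\ref{stab} this gives $|v|_s^2\le C(\log\ell)\mathcal Q(v)$ for all $v$, which implies Eqn.~\ref{G1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}, Eqn.~\ref{G2}]
Under (N1) this is immediate, so assume (N2). Let $g$ be the autocorrelation of a smooth real function of mean zero supported in $[-\frac14,\frac14]$, scaled so that $g(0)=1$. Choose an even $b$ with $2^b\asymp n\ell^{7-d}$. Let $\mathcal J$ be the set of $j\in\mathbb N_0^d$ with $\sum j_l=b$ and $\max j_l>b/2$, so that $|\mathcal J|=d\binom{b/2+d-2}{d-1}$. Define a periodic function by
\[
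\kappa(x)=|\mathcal J|^{-1}\sum_{j\in\mathcal J}\prod_lg(2^{j_l}x_l),\qquad x\in[-\tfrac12,\tfrac12)^d .
\]
The Fourier transform of $g$ is non-negative, smooth, rapidly decreasing and zero at the origin. Summing over dyadic scales gives
\[
0\le\hat\kappa(h)\le\frac{C}{n\ell^6}\min(1,\ell^{12\alpha}\lambda_h/\tau).
\]
It is therefore enough to prove $[\kappa(x_i-x_j)]\succeq\frac12\bm I$. The diagonal entries equal one.

Let $\theta_l=\lfloor\log_2(1/(2|x_l|))\rfloor$ and $T(x)=1-b+\sum\theta_l$. A term of $\kappa(x)$ vanishes unless $j_l\le\theta_l$ for all $l$. So $\kappa=0$ where $T\le0$. Where $T\ge1$, counting terms in two ways gives
\[
|\kappa|\le\frac1d\prod_{i=0}^{d-2}\frac{T+i}{b/2+i},\qquad |\kappa|\le\frac{\#\{l:\theta_l>b/2\}}d .
\]
The first bound for $T\le b/2$ and the second for $T>b/2$ show that $|\kappa|\le6T/(db)$. Split $\kappa=\kappa'+\kappa''$, where $\kappa'=\kappa1\{T\ge\sqrt\ell\}$.

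The $\theta_l$ are independent and geometric, so $\pi\{T=i\}\le C(b+i)^{d-1}2^{-b-i}$. Hence $\int2^{T/2}1\{T\ge\sqrt\ell\}\le1/(n\ell^6)$. By the exponential Markov inequality, $\sum_{j\ne i}|\kappa'(x_i-x_j)|\le\frac14$ for all $i$, except with probability $Cn2^{-db/48}$. This is at most $n^{-101}$ when $C_0$ is large. So the off-diagonal matrix of $\kappa'$ has norm at most $\frac14$.

For the other part, $\|\kappa''\|_\infty\le\ell^{-3}$, while $\|\kappa''\|_2^2$ and all Fourier coefficients of $\kappa''$ are $O(1/(n\ell^6))$. Fix a partition $(I,J)$. By (B2), the functions $\kappa''(\cdot-x_j)$, $j\in J$, have a Gram matrix of norm $O(1/(n\ell^4))$ w.o.p. Given the states in $J$, this is the second moment matrix of the independent rows $[\kappa''(x_i-x_j)]_{j\in J}$, $i\in I$. By the scalar case of (B2), these rows all have squared norm $O(\ell^{-4})$ w.o.p. Truncating the rows at this level and applying (B2) again, the $I\times J$ block has norm $O(1/\ell)$ w.o.p. Now (B3) completes the proof.
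\end{proof}

\subsection{Normalised Quantities and Their Increments}

Let $\nu=n\pi$. Let $\Lambda$ be the convolution operator with multiplier $\Lambda_h=\lambda_h/(\lambda_h+\tau)$ and kernel $\Lambda(x-y)$. For a good set of states define
\[
G=\frac{c}{n\tau},\qquad \Gamma g=\int G(\cdot,y)g(y)\,\nu(\mathrm dy),\qquad r=\Gamma1,
\]
\[
p(y)=G(y,y)+\frac\eta{n\tau},\qquad \omega=\frac1{\max(p,1/L)},\qquad\psi=\omega-1 .
\]
For a real or complex integrand $f$, let $e=f-m_f$ be its residual and $u=\omega e$. Let $e_h$ be the residual of $\phi_h/(1-\Lambda_h)$. The definitions of $c$ and $m_f$ show that $\tau\Gamma g$ is the residual of $\int k(\cdot,y)g(y)\,\mathrm dy$. In particular $\Gamma\phi_h=\Lambda_he_h$, and $r=\Lambda_0e_0$ is the residual of the constant $\lambda_0/\tau$.

Fix numbers $M,a\ge1$. Constants $C$ may depend on them, but exponents do not. Call $f$ \emph{normalised} if either $f=\phi_h/(1-\Lambda_h)$ for some $h$, or $B_n(f)=1$ and $\hat f$ is supported on $\{\lambda_h\ge\tau/M\}$. Call $f$ \emph{oscillatory} if it is normalised and $\hat f$ is supported on $\{\lambda_h\le\tau\ell^a\}$. In that case $\hat f(0)=0$.

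\begin{lemma}[Deterministic bounds]\label{lem:det}
For a good set of states the following hold.
\begin{itemize}
\item[(a)] $0\preceq\Gamma\preceq L\Lambda$. If $\|g\|_2\le1$, then $\|\Gamma g\|_2\lesssim1$, $\|\Gamma g\|_4^4\lesssim n\delta$ and $\|\Gamma g\|_\infty^2\lesssim n$. The same three bounds hold for $\Lambda g$.
\item[(b)] $|G|\lesssim1$, $\int G(x,y)^2\nu(\mathrm dy)\lesssim1$ and $\int G(x,y)^4\nu(\mathrm dy)\lesssim\delta$, uniformly in $x$.
\item[(c)] If $f$ is normalised, then $\|e\|_2\lesssim1$, $\|e\|_4^4\lesssim n\delta$ and $\|e\|_\infty^2\lesssim n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g$ be in $L^2$ or be a point mass. Put $f=\int k(\cdot,y)g(y)\,\mathrm dy$, $v=f-m_f=\tau\Gamma g$ and $\bm\xi=\bm K^{-1}\bm f$. Then $v(x_i)=\eta\xi_i$ and $\langle g,v\rangle=\langle f,v\rangle_\HH=\|v\|_\HH^2+\eta|\bm\xi|^2$. Since $\eta\le n\tau$ and $|v|_\tau^2=\sum|\hat v(h)|^2/\Lambda_h$, Eqn.~\ref{G1} gives
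\[
|v|_\tau^2\le L\tau\langle g,v\rangle\le L\tau\langle g,\Lambda g\rangle^{1/2}|v|_\tau .
\]
Thus $|\Gamma g|_\tau\le L\langle g,\Lambda g\rangle^{1/2}$ and $\Gamma\preceq L\Lambda$. A point mass gives $|G(\cdot,y)|_\tau\le Ln^{-1/2}$. Now (a) and (b) follow from Eqn.~\ref{sob}.

If $\hat f$ is supported on $\{\lambda_h\ge\tau/M\}$ and $B_n(f)=1$, then $e=\Gamma g$ with $\hat g(h)=\tau\hat f(h)/\lambda_h$ and $\|g\|_2\le1+M$. So (a) applies. It remains to treat $f=\phi_h$ with $\lambda_h<\tau$. By Eqn.~\ref{G2}, $\|m_f\|_\HH^2\le\bm f^*\bm K^{-1}\bm f\le2L/\tau$. Also $\sum|m_f(x_i)|^2\le|\bm f|^2\le2n$. Then Eqn.~\ref{G1} gives $|m_f|_\tau\lesssim1$, and Eqn.~\ref{sob} applies again.
\end{proof}

\paragraph{Bad sets.} From now on every statistic is set to zero on sets that are not good. On good sets the normalised fields are $\lesssim n^{1/2}$, and we take moments of degree at most 16 in them. By Lemma~\ref{lem:good}, the event that one of the sets in a formula is bad contributes $O(n^{-50})$ to each expectation below. We omit these terms.

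\paragraph{Adding a state.} For a symmetric function $F$ of the states, let $F^{+y}$ be its value after adding the state $y$, and $D_yF=F^{+y}-F$. Let $F_{-i}$ be its value after deleting $x_i$. If $X$ and $X\cup\{y\}$ are good, then $p(y)\ge1/L$ by Eqn.~\ref{G2}, and Gaussian conditioning gives
\begin{equation}\label{upd}
D_yG(x,x')=-\omega(y)G(x,y)G(y,x'),\qquad D_ye(x)=-u(y)G(x,y).
\end{equation}
Similarly $[\bm K^{-1}\bm f]_i=u_{-i}(x_i)/(n\tau)$. Since $\lambda_h(1-\Lambda_h)=\tau\Lambda_h$, every $Y\in L^2$ satisfies
\[
\int m_f\,(I-\Lambda)Y=\frac1n\sum_iu_{-i}(x_i)\,(\Lambda Y)(x_i).
\]
Write $\E_t$ for expectation with $t$ states. If $Y$ depends symmetrically on the states, we obtain the \emph{leave-one-out identity}
\begin{equation}\label{loo}
\E_{t+1}\int(f-e)(I-\Lambda)Y=\frac{t+1}n\,\E_t\int u(y)\,(\Lambda Y^{+y})(y)\,\mathrm dy .
\end{equation}

\paragraph{Moment inequalities.} For a random field $W$ let $\tn W_q=(\E\int|W|^q)^{1/q}$. Regard $DF$ as the field $y\mapsto D_yF$. For $t+1\le2n$ and $q\ge2$,
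\begin{align}
\E_{t+1}|F-\E_{t+1}F|^q&\le C_q\,\E_t\Big[\Big(\int|D_yF|^2\nu(\mathrm dy)\Big)^{q/2}+\int|D_yF|^q\nu(\mathrm dy)\Big],\label{ros}\\
|\operatorname{Cov}_{t+1}(F,F')|&\le8n\,\tn{DF}_4\,\tn{DF'}_{4/3}.\label{cov}
\end{align}
Indeed, the $i$th Doob martingale difference of $F$ equals that of $F-F_{-i}$. Eqn.~\ref{ros} then follows from the Rosenthal inequality for martingales (Burkholder, 1973), with the inequalities of Jensen and Minkowski. Eqn.~\ref{cov} follows from orthogonality of the differences and H\"older's inequality. The case $q=2$ of Eqn.~\ref{ros} is the Efron--Stein inequality.

\paragraph{Stationarity.} A common translation of the states preserves their law and the property of being good. It translates $G$, $\omega$ and $r$, and it translates $e_h$ and multiplies it by a value of $\phi_h$. Hence $\E\hat e_h(g)=0$ for $g\ne h$. Hence also the expectation of each translation-invariant quadratic form in $f$ is diagonal in the Fourier basis. For example, if the field $W\geq0$ is translated along with the states, then
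\begin{equation}\label{diag}
\E\int W|e|^2=\sum_h(1-\Lambda_h)^2|\hat f(h)|^2\;\E\int W|e_h|^2 .
\end{equation}
The weights sum to $B_n(f)$. So it suffices to estimate such expectations for $e=e_h$, uniformly in $h$.

\subsection{Moments of the Residual}

Lemmas~\ref{lem:mom}--\ref{lem:var} hold for any number $t=n+O(1)$ of states, and uniformly in $h$ and $f$. Define
\[
H_1g(x)=\int G(x,y)^2g(y)\,\nu(\mathrm dy),\qquad H_2g(x)=\int\Lambda(x-y)G(x,y)g(y)\,\mathrm dy .
\]
By Lemma~\ref{lem:det}(b) and Schur's test, $H_1$ has norm $\lesssim1$ on every $L^q$.

\begin{lemma}\label{lem:mom}
$\tn{e_h}_8\lesssim1$. In particular $\tn r_8\lesssim1$.
\end{lemma}

\begin{proof}
In this proof, $L^q$ and $\|\cdot\|_q$ refer to $\nu$. By Lemma~\ref{lem:det}, $\Gamma$ maps $L^2$ to $L^2$, $L^4$ and $L^\infty$ with norms $\lesssim1$, $\delta^{1/4}$ and $1$.

Let $U=H_1|e_h|^2$ and $g_z(y)=\omega(z)G(z,y)$. By Eqn.~\ref{upd}, $D_zU(x)=\mathcal D(e_h,\bar e_h)(x,z)$, where $\mathcal D(W_1,W_2)(x,z)$ is the bilinear expression
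\[
\int\Big\{[G(x,y)-G(x,z)g_z(y)]^2\prod_{j=1,2}[W_j(y)-W_j(z)g_z(y)]-G(x,y)^2W_1(y)W_2(y)\Big\}\nu(\mathrm dy).
\]
We claim that, for each good set of states,
\begin{align}
\|\mathcal D\|_{L^2(\nu\times\nu)}&\lesssim\delta^{1/4}\|W_1\|_4\|W_2\|_4,\label{e4}\\
\sup_x\big(\|\mathcal D(x,\cdot)\|_2+\|\mathcal D(x,\cdot)\|_\infty\big)&\lesssim\|W_1\|_\infty\|W_2\|_\infty.\label{einf}
\end{align}
In each case scale the two norms on the right to one. Up to factors $\lesssim1$ and an exchange of $W_1$ with $W_2$, the terms of first order in $g_z$ are
\[
\mathcal D_1=W_1(z)\,\Gamma[G(x,\cdot)^2W_2](z),\qquad\mathcal D_2=G(x,z)\,\Gamma[G(x,\cdot)W_1W_2](z).
\]
Let $W=|W_1|+|W_2|$ and $\kappa(x,z)=G(x,z)^2+H_1[G(\cdot,z)^2](x)$. By the arithmetic--geometric mean inequality, the remaining terms are
\[
\lesssim\mathcal D_3:=\kappa(x,z)\big[W(z)^2+H_1(W^2)(z)\big].
\]
The kernel $\kappa$ is symmetric, with $\kappa\lesssim1$ and $\|\kappa(\cdot,z)\|_2^2\lesssim\delta$. So $\mathcal D_3$ satisfies both claims. The mapping properties of $\Gamma$ give Eqn.~\ref{einf} for $\mathcal D_1$ and $\mathcal D_2$. By H\"older's inequality,
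\[
\|\mathcal D_2(x,\cdot)\|_2\lesssim\delta^{1/4}\cdot\delta^{1/4}\|G(x,\cdot)W_1W_2\|_2 ,
\]
and squaring and integrating in $x$ gives Eqn.~\ref{e4} for $\mathcal D_2$.

For $\mathcal D_1$, let $J(z)$ be the $L^2$ norm in $x$ of $\Gamma[G(x,\cdot)^2W_2](z)=H_1[G(\cdot,z)W_2](x)$. The first expression gives $\|J\|_2\lesssim\delta^{1/2}\|W_2\|_2$, and the second gives $\|J\|_\infty\lesssim\|W_2\|_\infty$. By Riesz--Thorin interpolation, $\|J\|_4\lesssim\delta^{1/4}\|W_2\|_4$. Since $\|\mathcal D_1\|_{L^2(\nu\times\nu)}=\|W_1J\|_2$, the claim is proved.

Bilinear interpolation (Bergh and L\"ofstr\"om, 1976, Chaps.~4 and 5), halfway between Eqns.~\ref{e4} and \ref{einf}, gives
\[
\int\big(\|\mathcal D(x,\cdot)\|_2^4+\|\mathcal D(x,\cdot)\|_4^4\big)\nu(\mathrm dx)\lesssim\delta^{1/2}\|W_1\|_8^4\|W_2\|_8^4 .
\]
Let $S_t=\E_t\int|e_h|^8\,\mathrm d\pi$. Stationarity and Lemma~\ref{lem:det} give $|\E e_h(x)|\lesssim1$ and $\E U(x)\lesssim1$. Apply Eqn.~\ref{ros} to $U(x)$ with $q=4$ and to $e_h(x)$ with $q=8$, and integrate in $x$:
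\[
\E_t\int U^4\,\mathrm d\pi\lesssim1+\delta^{1/2}S_{t-1},\qquad S_{t+1}\lesssim1+\E_t\int U^4\,\mathrm d\pi+\delta S_t .
\]
Hence $S_{t+1}\le CL^q+\frac12\max(S_t,S_{t-1})$. Iterate from $t\approx n/2$, where $S_t\lesssim n^4$.
\end{proof}

By Eqn.~\ref{diag}, for normalised $f$ and any field $W$ that is translated along with the states,
\begin{equation}\label{wt}
\tn{re}_2+\tn{r^2e}_2\lesssim1,\qquad\E\int|W||e|^2\lesssim\tn W_2 .
\end{equation}

\begin{lemma}\label{lem:eq}
The quantities $\tn\psi_4$, $\E\hat e_h(h)-1$ and $\E\|e_h\|_2^2-\vartheta$ are small.
\end{lemma}

\begin{proof}
Since $D_yp(x)=-\omega(y)G(x,y)^2$, we have $\Var p(x)\lesssim\delta$. The mean $\mu=\E p(x)$ does not depend on $x$, and $1/(2L)\le\mu\lesssim1$. So $\tn{\omega-1/\mu}_2$ is small. Also $\|D_ye_h\|_2\lesssim n^{-1/2}|e_h(y)|$. In both uses of Eqn.~\ref{loo} below, we may therefore replace $t+1$ by $t$ on the left at a small cost.

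Let $a_h=\E\hat e_h(h)$. Eqn.~\ref{loo} with $Y=\bar\phi_h$ gives $1-(1-\Lambda_h)a_h=\Lambda_ha_h/\mu+\text{small}$. That is,
\[
a_h=(1-\Lambda_h+\Lambda_h/\mu)^{-1}+\text{small}.
\]
Taking the trace of $\Gamma$ gives $\mu=\eta/(n\tau)+n^{-1}\sum\Lambda_ha_h$. Therefore
\[
N(\mu\tau)+\eta/(\mu\tau)=n(1+\text{small}).
\]
The left side equals $n$ at $\mu=1$, and by Eqn.~\ref{N2} its logarithmic derivative with respect to $\log\mu$ is at most $-1/(4\alpha)$. So $\mu-1$ is small. As $|\psi|\lesssim1$, the first two assertions follow.

Now take $Y=\bar e_h$ and put $\zeta(y)=(\Lambda G(\cdot,y))(y)$. Eqns.~\ref{upd} and \ref{loo} give, up to small terms,
\[
1-\E\|e_h\|_2^2+\E\int e_h\Lambda\bar e_h=\E\int\omega e_h\Lambda\bar e_h-\E\int\omega^2|e_h|^2\zeta .
\]
We have $|\zeta|\lesssim1$ and $\E\zeta(y)=n^{-1}\sum\Lambda_g^2a_g=N_2(\tau)/n+\text{small}$. Moreover
\[
n\|D_z\zeta\|_2^2\lesssim n\|G(\cdot,z)\|_4^2\,\|\Lambda G(\cdot,z)\|_4^2\lesssim\delta ,
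\]
so $\Var\zeta(y)\lesssim\delta$. By Lemma~\ref{lem:mom} we may replace $\omega$ by $1$ and $\zeta$ by its mean. This leaves $(1-N_2(\tau)/n)\,\E\|e_h\|_2^2=1+\text{small}$.
\end{proof}

\subsection{Cancellation at the Scale of the Integration Error}

Since $D_y\hat e_h(g)=-n^{-1}\Lambda_g\,\omega(y)e_h(y)\overline{e_g(y)}$, Lemma~\ref{lem:mom} gives
\begin{equation}\label{fv}
\Var\hat e_h(g)\lesssim\Lambda_g^2/n\qquad\text{for all }g,h .
\end{equation}

\begin{lemma}\label{lem:low}
If $f$ is oscillatory, then $\tn{H_1e}_2$ and $\tn{H_2e}_2$ are small.
\end{lemma}

\begin{proof}
By stationarity we may take $e=e_h$, with $\lambda_h\le\tau\ell^a$. Let $H$ be convolution with $\Lambda(x)^2/n$. Its multiplier is $b_g=n^{-1}\sum_{g'}\Lambda_{g'}\Lambda_{g-g'}\le1$. Lemma~\ref{lem:det}(a) and the Schur product theorem give $0\preceq H_j\preceq L^2H$ for $j=1,2$. Hence, by Eqn.~\ref{fv},
\[
\tn{H_je_h}_2^2\lesssim\sum_gb_g\,\E|\hat e_h(g)|^2\lesssim b_h+\frac1n\sum_gb_g\Lambda_g^2 .
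\]
By Eqn.~\ref{sob}, $\sum b_g^2=n^{-2}\int\Lambda(x)^4\,\mathrm dx\le Cn\delta$. So the last term is $O(\delta^{1/2})$ by Cauchy--Schwarz.

To bound $b_h$, let $\theta=\frac12+\frac1{4a}$. Then $\Lambda_g\le C(n\delta/\langle g\rangle)^\theta$, and in one dimension $\sum_l\langle l\rangle^{-\theta}\langle j-l\rangle^{-\theta}\le C\langle j\rangle^{1-2\theta}$. Since $\langle h\rangle\ge cn\delta\ell^{-a}$,
\[
b_h\le C\delta\,(n\delta/\langle h\rangle)^{2\theta-1}\le C\delta\ell^{1/2}\le C\delta^{1/2}.\qedhere
\]
\end{proof}

Let $Z=\sqrt n\int e=\sqrt n(\Pi[f]-\hat\Pi[f])$. By Eqn.~\ref{upd},
\begin{equation}\label{dZ}
\sqrt n\,D_yZ=-u(y)r(y).
\end{equation}

\begin{lemma}\label{lem:dec}
Let $f$ be oscillatory and let $\chi$ be a fixed bounded Lipschitz function of $Z$. Then $\E[\chi\int(r|u|^2-|e|^2)]$ is small.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:mom} and \ref{lem:eq} show that $\tn{\psi r}_2$ is small. So Eqn.~\ref{wt} lets us replace $u$ by $e$. Apply Eqn.~\ref{loo} to the constant integrand $\lambda_0/\tau$, whose residual is $r$, with $Y=\chi|e|^2$. With $W=\Lambda_0-r+\Lambda r$, this reads
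\begin{equation}\label{ibp}
\E_{t+1}\Big[\chi\int W|e|^2\Big]=\frac{t+1}n\,\E_t\int\omega(y)r(y)\,\chi^{+y}\,\Lambda(|e^{+y}|^2)(y)\,\mathrm dy .
\end{equation}
By Eqn.~\ref{dZ}, $|D_y\chi|\lesssim n^{-1/2}|r(y)e(y)|$. Lemma~\ref{lem:det} gives
\begin{gather*}
|D_y\chi|\int|W||e|^2\lesssim\delta^{1/2}|r(y)e(y)|,\qquad\int|D_yW||e^{+y}|^2\lesssim\delta^{1/2}|r(y)|,\\
\Big|\int W\,D_y|e|^2\Big|\lesssim n^{-1}|e(y)||\Gamma(We)(y)|+(\delta/n)^{1/2}|e(y)|^2 .
\end{gather*}
As $\|We\|_2\lesssim(n\delta)^{1/2}$, each bound has a small integral over $y$. So we may replace $\E_{t+1}$ by $\E_t$ on the left of Eqn.~\ref{ibp}.

On the right, Eqn.~\ref{upd} gives
\[
\Lambda(|e^{+y}|^2)(y)=\Lambda(|e|^2)(y)-2\operatorname{Re}\big[\overline{u(y)}H_2e(y)\big]+|u(y)|^2\Lambda(G(\cdot,y)^2)(y).
\]
The final factor is $\lesssim\delta^{1/2}$. So the last two terms contribute $\lesssim\tn{re}_2(\tn{H_2e}_2+\delta^{1/2})$, which is small. In the first term, replacing $\chi^{+y}$ by $\chi$ costs $\lesssim n^{-1/2}\tn{r^2e}_2(n\delta)^{1/2}$. Replacing $\omega$ by $1$ then costs $\lesssim\E\int|\Lambda(\psi r)||e|^2$. Both costs are small by Eqn.~\ref{wt}. What remains is $\E[\chi\int(\Lambda r)|e|^2]$, which is $\lesssim1$ and cancels the same term on the left. Thus $\E[\chi\int(\Lambda_0-r)|e|^2]$ is small, and $\Lambda_0=1-O(\tau)$.
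\end{proof}

Let $\rho=\sqrt n\int\psi e$. Take $f$ oscillatory and let $Y$ in Eqn.~\ref{loo} be a scalar statistic with $|Y|\lesssim\sqrt n$. After multiplication by $\sqrt n$, the left side is $-(1-\Lambda_0)\E_{t+1}[ZY]$. Its modulus is $\lesssim n\tau\le\delta$. Therefore
\begin{equation}\label{stein}
\E[(Z+\rho)Y]+\sqrt n\,\E\int u(y)D_yY\,\mathrm dy\quad\text{is small.}
\end{equation}

\begin{lemma}\label{lem:var}
If $f$ is oscillatory, then $\E|\rho|^2$ and $\E|Z|^2-\vartheta$ are small.
\end{lemma}

\begin{proof}
Again we may take $e=e_h$. By Eqn.~\ref{upd},
\[
\sqrt n\,D_y\rho=-u(y)\,\Gamma\psi(y)+\int(D_y\psi)\,e^{+y}\,\mathrm d\nu .
\]
The first term is small in $\tn\cdot_{4/3}$, because $\tn u_4\lesssim1$ and $\tn{\Gamma\psi}_2\lesssim\tn\psi_2$. For the second, the function $w(s)=1/\max(s,1/L)$ satisfies $|w'(s)+1|\lesssim|s-1|$ almost everywhere, and $|p-1|\lesssim|\psi|$. Hence
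\[
|D_y\psi(x)-G(x,y)^2|\lesssim G(x,y)^2\big(|\psi(x)|+|\psi(y)|+|G(x,y)|\big).
\]
So the second term differs from $H_1e(y)$ by
\[
\lesssim H_1|\psi e|(y)+|\psi(y)|\,H_1|e|(y)+\int|G(x,y)|^3\big(|e(x)|+|e(y)|\big)\nu(\mathrm dx).
\]
This is small in $\tn\cdot_2$, by Lemmas~\ref{lem:mom} and \ref{lem:eq} and the bound $\int|G|^3\mathrm d\nu\lesssim\delta^{1/2}$. Together with Lemma~\ref{lem:low}, this shows that $\sqrt n\,\tn{D\rho}_{4/3}$ is small.

Now $\E Z=0$ because $h\ne0$, and $\sqrt n\,\tn{DZ}_4\lesssim1$ by Lemma~\ref{lem:mom}. So Eqn.~\ref{cov} shows that $\E[Z\bar\rho]$ is small. Eqn.~\ref{stein} with $Y=\bar\rho$ then shows that $\E|\rho|^2$ is small. With $Y=\bar Z$ it gives $\E|Z|^2=\E\int r|u|^2+\text{small}$. Lemmas~\ref{lem:dec} and \ref{lem:eq} complete the proof.
\end{proof}

\subsection{Proof of the Theorems}

There are now $n$ states. Put $Q(f)=n\tau\hat\sigma^2_{\rm ML}$ and $Q'(f)=n\tau\hat\sigma^2_{\rm CV}$, the latter being set to zero unless all leave-one-out sets are also good. Then
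\[
Q(f)=\frac1n\sum_iu_{-i}(x_i)\overline{f(x_i)},\qquad Q'(f)=\frac1n\sum_i\omega_{-i}(x_i)|e_{-i}(x_i)|^2 .
\]
Both are non-negative quadratic forms in $f$. Stationarity and Lemmas~\ref{lem:mom} and \ref{lem:eq} give, uniformly over $f\in L^2$,
\begin{equation}\label{means}
\E Q(f)=(1+o(1))A_n(f),\qquad\E Q'(f)=(2\alpha+o(1))B_n(f).
\end{equation}

\begin{lemma}\label{lem:band}
Let $f=f_n$ be real, with $B_n(f)=1$ and $\hat f$ supported on $\{\tau/M\le\lambda_h\le M\tau\}$. Then $Z\Rightarrow\mathcal N(0,2\alpha)$, and $Q'(f)\to2\alpha$ in probability.
\end{lemma}

\begin{proof}
This $f$ is oscillatory. We have $|D_y\|e\|_2^2|\lesssim n^{-1}(|e(y)||\Gamma e(y)|+e(y)^2)$, so Lemma~\ref{lem:det} gives $\Var\|e\|_2^2\lesssim\delta$. By Lemma~\ref{lem:eq}, $\|e\|_2^2\to2\alpha$ in mean square.

Take $Y=\exp(\mathrm isZ)$ in Eqn.~\ref{stein}. By Eqn.~\ref{dZ}, $\sqrt n\,D_yY=-\mathrm isY\,u(y)r(y)+O(s^2u(y)^2r(y)^2/\sqrt n)$. The remainder contributes
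\[
\lesssim n^{-1/2}\,\E\int r^2|e|^3\le n^{-1/2}\,\tn{r^2e}_2\,\tn{e^2}_2\lesssim\delta^{1/2}.
\]
Lemmas~\ref{lem:var} and \ref{lem:dec} now give $\E[ZY]=2\alpha\,\mathrm is\,\E Y+o(1)$, locally uniformly in $s$. The characteristic function of $Z$ therefore satisfies $\varphi_n'(s)=-2\alpha s\varphi_n(s)+o(1)$, and so converges to $\exp(-\alpha s^2)$. This last step is the Stein--Tikhomirov method (Tikhomirov, 1980).

For $Q'$, let $\bm\Omega=n\tau\bm K^{-1}\preceq L\bm I$ and $\bm u=\bm\Omega\bm f$, so that $u_i=u_{-i}(x_i)$. By Eqn.~\ref{wt}, $\E|Q'-|\bm u|^2/n|$ is small. Also $|\bm u|^2\le L\bm f^\top\bm\Omega\bm f\le Ln\tau\|f\|_\HH^2\lesssim n$. Deleting $x_i$ replaces $\bm u$ by $\bm u-u_i\bm\Omega_{\cdot i}/\Omega_{ii}$, where $1/\Omega_{ii}=p_{-i}(x_i)\lesssim1$. This changes $|\bm u|^2$ by $\lesssim|u_i||(\bm\Omega\bm u)_i|+u_i^2$. By the Efron--Stein inequality,
\[
\Var(|\bm u|^2/n)\lesssim n^{-1}\E\max_iu_i^2\le n^{-1}\Big(n\,\E_{n-1}\int u^4\Big)^{1/2}\lesssim\delta^{1/2}.
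\]
Eqn.~\ref{means} identifies the limit.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:clt}]
Write $A=A_n(f)$ and $B=B_n(f)$, so that $A\ge B\ge\mathcal E(\tau)/4$. Summing Eqn.~\ref{ss} over dyadic ranges of $\lambda_h$ shows that $B\asymp\mathcal E(\tau)$. It also gives $C,c>0$ such that, for all $S\ge1$,
\begin{equation}\label{tails}
\sum_{h:\,\lambda_h\notin[\tau/S,\,S\tau]}(1-\Lambda_h)^2|\hat f(h)|^2\le CS^{-c}B .
\end{equation}

\emph{The error.} Split $f=f'+f''$, where $f'$ has the frequencies with $\tau/M\le\lambda_h\le M\tau$. By stationarity, $\E Z(f'')^2$ is a sum over frequencies, which we divide into three groups.
\begin{itemize}
\item Those with $\lambda_h\le\tau\ell^a$ contribute at most $(2\alpha+o(1))CM^{-c}B$, by Lemma~\ref{lem:var} and Eqn.~\ref{tails}.
\item The other non-zero frequencies contribute $\lesssim\ell^{-ca}B$, by Eqns.~\ref{fv} and \ref{tails}. Since $L\le\ell^{12\alpha}$, this is $o(B)$ once $a$ is fixed large enough.
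\item The zero frequency contributes $\lesssim n\tau^2=\tau^{2-1/(2\alpha)}/\delta$. This is $o(B)$, since $B\ge c\tau^{\beta_2/\alpha}$ and $\beta_2<2\alpha-\frac12$.
\end{itemize}
Apply Lemma~\ref{lem:band} to $f'/B_n(f')^{1/2}$. Letting $n\to\infty$ and then $M\to\infty$ gives $Z(f)/\sqrt B\Rightarrow\mathcal N(0,2\alpha)$.

\emph{The amplitudes.} Since $\sqrt{Q'}$ is a seminorm, the same splitting and Eqn.~\ref{means} give $Q'(f)/B\to2\alpha$ in probability. For $Q$, let $f'$ instead have all frequencies with $\lambda_h\ge\tau/M$, and let $e$ be its residual. Then $Q(f')\le\tau\|f'\|_\HH^2\le(1+M)A$ and $D_yQ(f')=\omega(y)e(y)^2/n$. Lemma~\ref{lem:det}(c) and $B\le A$ give $\Var(Q(f')/A)\lesssim\delta$. Moreover $A_n(f-f')\le\mathcal E(\tau/M)\le CM^{-c}A$. By Eqn.~\ref{means}, $Q(f)/A\to1$ in probability.

\emph{The posterior variance.} We have $V_n=\tau\int r=\tau\Lambda_0\hat e_0(0)$, so $V_n/\tau\to1$ in probability by Lemma~\ref{lem:eq} and Eqn.~\ref{fv}. Finally, by Lemma~\ref{lem:good}, the sample and all its leave-one-out subsets are good with probability tending to one. The convention on bad sets therefore changes none of these limits.
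\end{proof}

\begin{proof}[Proof of Thms.~\ref{thm:cv} and \ref{thm:t}]
The coverage statements follow from Thm.~\ref{thm:clt}, Slutsky's lemma and $z_n\to z$. For $I_t$, argue along subsequences on which $\theta_n$ converges. To find its limit, write
\[
A_n(f)=\int_0^\infty\frac{\mathcal E(s\tau)}{(1+s)^2}\,\mathrm ds,\qquad B_n(f)=\int_0^\infty\frac{2\,\mathcal E(s\tau)}{(1+s)^3}\,\mathrm ds .
\]
Divide by $\mathcal E(\tau)$. By regular variation, $\mathcal E(s\tau)/\mathcal E(\tau)\to s^{\beta/\alpha}$. If $\beta<\alpha$, Potter's bounds justify passing to the limit in both integrals, and the resulting beta integrals give $B_n/A_n\to1-\beta/\alpha$. If $\beta\ge\alpha$, the first integral tends to infinity by Fatou's lemma while the second stays bounded. In both cases $\theta_n\to2[\alpha-\beta]_+$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

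Bachoc, F. (2013). Cross validation and maximum likelihood estimations of hyper-parameters of Gaussian processes with model misspecification. \emph{Comput. Statist. Data Anal.} 66.

Bandoni, E., Robert, C. P. and Stoehr, J. (2026). Rate-optimal randomised kernel quadrature. arXiv:2605.18134.

Bergh, J. and L\"ofstr\"om, J. (1976). \emph{Interpolation Spaces}. Springer.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.

Bordelon, B., Canatar, A. and Pehlevan, C. (2020). Spectrum dependent learning curves in kernel regression and wide neural networks. \emph{ICML}.

Briol, F.-X., Oates, C. J., Girolami, M., Osborne, M. A. and Sejdinovic, D. (2019). Probabilistic integration: a role in statistical computation? \emph{Statist. Sci.} 34. arXiv:1512.00933.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1.

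Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. \emph{Ann. Statist.} 52.

Gin\'e, E. and Nickl, R. (2010). Confidence bands in density estimation. \emph{Ann. Statist.} 38.

Hassibi, B., Sayed, A. H. and Kailath, T. (1996). $H^\infty$ optimality of the LMS algorithm. \emph{IEEE Trans. Signal Process.} 44.

K\"ammerer, L., Ullrich, T. and Volkmer, T. (2021). Worst-case recovery guarantees for least squares approximation using random samples. \emph{Constr. Approx.} 54.

Karol', A., Nazarov, A. and Nikitin, Y. (2008). Small ball probabilities for Gaussian random fields and tensor products of compact operators. \emph{Trans. Amer. Math. Soc.} 360.

Karvonen, T., Wynne, G., Tronarp, F., Oates, C. J. and S\"arkk\"a, S. (2020). Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. \emph{SIAM/ASA J. Uncertain. Quantif.} 8.

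Krieg, D. and Ullrich, M. (2021). Function values are enough for $L_2$-approximation. \emph{Found. Comput. Math.} 21.

Larkin, F. M. (1972). Gaussian measure in Hilbert space and applications in numerical analysis. \emph{Rocky Mountain J. Math.} 2.

Leluc, R., Portier, F., Segers, J. and Zhuman, A. (2023). Speeding up Monte Carlo integration: control neighbors for optimal convergence. arXiv:2305.06151.

Mahsereci, M. and Karvonen, T. (2026). Bayesian quadrature. arXiv:2602.16218.

Mallinar, N., Simon, J. B., Abedsoltan, A., Pandit, P., Belkin, M. and Nakkiran, P. (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. \emph{NeurIPS}.

Misiakiewicz, T. and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

Naslidnyk, M., Kanagawa, M., Karvonen, T. and Mahsereci, M. (2023). Comparing scale parameter estimators for Gaussian process interpolation with the Brownian motion prior. arXiv:2307.07466.

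Oates, C. J., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration. \emph{J. R. Stat. Soc. B} 79.

O'Hagan, A. (1991). Bayes--Hermite quadrature. \emph{J. Statist. Plann. Inference} 29.

Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. \emph{Electron. Commun. Probab.} 15.

Owen, A. B. (2026). Randomized quasi-Monte Carlo integration. arXiv:2608.17143.

Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. \emph{J. Appl. Probab.} 56.

Rasmussen, C. E. and Ghahramani, Z. (2003). Bayesian Monte Carlo. \emph{NIPS} 15.

Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15.

Szab\'o, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. \emph{Ann. Statist.} 43.

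Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\par}

\end{document}
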